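# A Short Proof that Anchor-Robust Project Scheduling Is NP-Complete under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Anchor-Robust Project Scheduling Problem (AnchRobPSP), one chooses a schedule meeting a deadline and a maximum-weight set of jobs whose starting times can be kept under every admissible disruption. Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau proved that the decision version, with data encoded in binary, is NP-complete under budgeted uncertainty, even on a path and with budget one. A simpler proof of this theorem is given, working from the definition of anchoring alone. On a path with zero processing times and suitably ordered deviations, anchoring a job takes a fixed amount of time whichever other jobs are anchored, so the deadline is a knapsack constraint. Membership in NP, for all precedence graphs and budgets, is obtained by counting the disruptions that precede each job. No auxiliary graph or longest-path characterization is needed.

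## 1 Introduction

A planner who promises a starting time for a job must leave room before it for earlier jobs to run late. Under a deadline, such promises compete for a limited amount of time, much as items compete for space in a knapsack. The purpose of this note is to turn that analogy directly into a proof.

Let $J$ be a set of jobs. Let $G$ be an acyclic precedence graph on $\bar J=J\cup\{s,t\}$ in which every job lies on an $s$–$t$ path. Given processing times $p\in\mathbb R_+^J$, with $p_s=0$, a *schedule of $G(p)$* is a vector $x\in\mathbb R_+^{\bar J}$ such that
$$x_s=0,\qquad x_j\ge x_i+p_i\quad\text{for every arc }(i,j).$$
It is a *baseline schedule* for the deadline $M$ if $x_t\le M$. We allow $x_t$ to exceed the last completion time. Lowering it to that time affects nothing below.

Disruptions are vectors $\delta$ in an uncertainty set $\Delta\subseteq\mathbb R_+^J$. Fix a baseline schedule $x$ and a set $H\subseteq J$. A *repair for $\delta$* is a schedule $y$ of $G(p+\delta)$ with $y_j=x_j$ for all $j\in H$. Repairs need not meet the deadline. The set $H$ is *anchored* with respect to $x$ if every $\delta\in\Delta$ has a repair, and *anchorable* if it is anchored with respect to some baseline schedule. Given weights $a\in\mathbb R_+^J$, AnchRobPSP asks for an anchorable set $H$ maximizing $a(H)=\sum_{j\in H}a_j$, together with its baseline schedule.

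For deviations $\hat\delta\in\mathbb R_+^J$ and a budget $\Gamma\in\{1,\dots,|J|\}$, the *budgeted uncertainty set* of Bertsimas and Sim (2004) is
$$\Delta=\Big\{(u_j\hat\delta_j)_{j\in J}\ :\ u\in\{0,1\}^J,\ \sum_{j\in J}u_j\le\Gamma\Big\}.$$
The *relaxed* budgeted set allows $u\in[0,1]^J$. We put $\hat\delta_s=\delta_s=0$. The decision version of AnchRobPSP receives $(G,p,\hat\delta,\Gamma,a,M)$ and a threshold $A$, all numbers being rational and written in binary. It asks whether some anchorable set has weight at least $A$.

AnchRobPSP was introduced by Bendotti et al. (2023), following work on anchored solutions by Bendotti et al. (2017). Their main complexity result, Theorem 4 of that paper, is that the decision version is NP-complete under budgeted uncertainty, even if $G$ is a path and $\Gamma=1$. They first recast anchorability as a longest-path condition in a weighted transitive closure of $G$. Membership in NP then comes from a dynamic program of Minoux (2007), and hardness from a reduction of Knapsack to the longest-path condition. Their graph models were developed further by Bendotti et al. (2021) and Pass-Lanneau et al. (2020). We are not aware of another proof of the theorem.

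This note reproves both halves of the theorem.

1. For membership in NP, anchorability is shown to be equivalent to the feasibility of a small linear system. The system is a variant of the *layered graph* model of Bendotti et al. (2023). The contribution is a direct proof of its validity, by one formula in each direction.
2. For hardness, we keep their idea of encoding Knapsack on a path with zero processing times and sorted deviations. We reverse the order and attach the size of each item to the preceding job. The anchorable sets of items are then exactly the sets that fit in the knapsack, with no forcing gadget or large constant.

The only outside facts used are the NP-hardness of Knapsack and the polynomial solvability of rational linear systems.

Section 2 gives the linear system. Section 3 gives the reduction, which can be read independently, then proves the theorem and compares the two proofs.

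## 2 A Linear Model for Anchorable Sets

In this section $G$ is arbitrary and $\Delta$ is a budgeted uncertainty set. We identify a disruption with the set $U=\{j:u_j=1\}$ of its late jobs.

Given $H\subseteq J$, consider variables $z_j^\gamma$ for $j\in\bar J$ and $\gamma\in\{0,\dots,\Gamma\}$. The value $z_j^\gamma$ is the starting time to be used for $j$ when $\gamma$ of the jobs preceding it are late. With $\beta$ and $\gamma$ ranging over $\{0,\dots,\Gamma\}$, the constraints are
$$z_s^\gamma=0,\qquad z_t^0\le M,\qquad z_j^\gamma=z_j^0\quad\text{for } j\in H,\tag{1}$$
$$z_j^\gamma\ge z_i^\beta+p_i+u\hat\delta_i\quad\text{for every arc }(i,j)\text{ and } u\in\{0,1\}\text{ with }\beta+u\le\gamma.\tag{2}$$

**Lemma 1.** *Under budgeted uncertainty, $H$ is anchorable if and only if (1)–(2) has a solution.*

*Proof.* Let $z$ be a solution. Then $z^0$ is a baseline schedule. Given $U$ with $|U|\le\Gamma$, let $c(j)$ be the number of jobs of $U\setminus\{j\}$ from which $j$ is reachable in $G$, and set
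$$y_j=z_j^{c(j)}.$$
For an arc $(i,j)$ we have $c(i)+u\le c(j)$, where $u=1$ if $i\in U$ and $u=0$ otherwise. By (2), $y$ satisfies all precedence constraints under the disruption $U$. By (1), it agrees with $z^0$ on $H\cup\{s\}$. Thus $y$ is a repair, and $H$ is anchorable.

Conversely, let $H$ be anchored with respect to a baseline schedule $x$. Set
$$z_j^\gamma=\max_{|U|\le\gamma}\ \inf\{y_j: y\text{ is a repair for }U\}.$$
These values are finite, since repairs exist and are nonnegative. We have $z_j^\gamma=x_j$ for $j\in H\cup\{s\}$. Also $z_t^0\le x_t\le M$, because $x$ is a repair for $\emptyset$. This gives (1).

For an inequality of (2), choose $U$ attaining the maximum that defines $z_i^\beta$. Let $U'=U\cup\{i\}$ if $u=1$ and $i\ne s$, and $U'=U$ otherwise. Every repair $y$ for $U'$ is also a repair for its subset $U$, so
$$y_j\ \ge\ y_i+p_i+u\hat\delta_i\ \ge\ z_i^\beta+p_i+u\hat\delta_i.$$
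Since $|U'|\le\beta+u\le\gamma$, taking the infimum over $y$ gives (2). ∎

## 3 Complexity of AnchRobPSP

### 3.1 NP-Completeness under Budgeted Uncertainty

An instance of Knapsack has items $I=\{1,\dots,m\}$ with $m\ge1$, sizes $w\in\mathbb N^I$, values $v\in\mathbb N^I$, and bounds $W,V\in\mathbb N$. It is NP-hard to decide whether some $S\subseteq I$ satisfies $w(S)\le W$ and $v(S)\ge V$ (Garey and Johnson (1979)).

Number the items so that $w_1\le\dots\le w_m$. Let $G$ be the path $(s,0,1,\dots,m,t)$ on the jobs $0,\dots,m$, and set
$$p=0,\quad \hat\delta=(w_1,\dots,w_m,0),\quad a=(0,v_1,\dots,v_m),\quad \Gamma=1,\quad M=W,\quad A=V.\tag{3}$$
The job just before $i\in I$ has deviation $w_i$, and no earlier job has a larger one. Hence, for every $i\in I$:

- **(a)** under some disruption, every schedule $y$ satisfies $y_i\ge y_{i-1}+w_i$;
- **(b)** under every disruption, the jobs before $i$ have total duration at most $w_i$.

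**Lemma 2.** *In instance (3), a set $S\subseteq I$ is anchorable if and only if $w(S)\le W$.*

*Proof.* For $i\in S$, let $i^-$ be the last vertex of $S\cup\{s\}$ before $i$ on the path.

Suppose $S$ is anchored with respect to a baseline schedule $x$. For $i\in S$, take a repair $y$ for the disruption in (a). Starting times are nondecreasing along the path, so
$$x_i-x_{i^-}=y_i-y_{i^-}\ge y_i-y_{i-1}\ge w_i.$$
The sum over $i\in S$ telescopes and gives $w(S)\le x_t\le W$.

Suppose now that $w(S)\le W$. Put $x_s=0$, $x_t=w(S)$, and $x_j=w(S\cap\{1,\dots,j\})$ for each job $j$. This is a baseline schedule. Under any disruption, keep these times on $S\cup\{s\}$, and start every other vertex as soon as its immediate predecessor ends. Only the arcs entering $S$ need checking. By (b), the immediate predecessor of $i\in S$ ends no later than $x_{i^-}+w_i=x_i$. So this is a repair. ∎

For example, take $w=(2,3,5)$, $W=7$ and $S=\{1,3\}$. Jobs $0,1,2,3$ have baseline starting times $0,2,2,7$. The gap of length $2$ absorbs a delay of job $0$. The gap of length $5$ absorbs a delay of either job $1$ or job $2$.

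**Theorem 1** (Bendotti et al. (2023), Theorem 4). *The decision version of AnchRobPSP under budgeted uncertainty is NP-complete. It remains so when the precedence graph is a path and $\Gamma=1$.*

*Proof.* For arbitrary $G$ and $\Gamma$, use $H$ as the certificate. By Lemma 1, it suffices to check that $a(H)\ge A$ and that (1)–(2) is feasible. This linear system has polynomial size because $\Gamma\le|J|$, so it can be tested in polynomial time (Schrijver (1986)). The problem is therefore in NP.

Instance (3) is built in polynomial time. Removing job $0$ from an anchorable set preserves both its anchorability and its weight. By Lemma 2, instance (3) is thus a yes-instance exactly when some $S\subseteq I$ has $w(S)\le W$ and $v(S)\ge V$. ∎

The proof of Lemma 2 uses the uncertainty set only through (a) and (b). It therefore also gives the hardness result of Bendotti et al. (2023) for relaxed budgets, and it extends to any fixed budget.

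**Corollary 1.** *For every fixed integer $\Gamma\ge1$, AnchRobPSP is NP-hard on paths, under both budgeted and relaxed budgeted uncertainty.*

*Proof.* In (3), set the budget to $\Gamma$. Replace each job $k<m$ by a chain of $\Gamma$ jobs, each with processing time $0$ and deviation $w_{k+1}/\Gamma$. The first job of the chain keeps the name $k$ and the weight $a_k$. The others have weight $0$.

Fully delaying the chain of $i-1$ gives (a). Every job before $i$ has deviation at most $w_i/\Gamma$, so $\sum_j u_j\le\Gamma$ gives (b), whether or not $u$ is integral. The proof of Lemma 2 now applies unchanged. Jobs outside $I$ have weight $0$ and can be removed from any anchorable set, so the reduction concludes as before. ∎

### 3.2 Discussion on the Two Proofs

On a path with $p=0$ and $\Gamma=1$, two consecutive anchored jobs $h<i$ must be separated by $\max_{h\le k<i}\hat\delta_k$.

In the original reduction the deviations decrease, so this gap is determined by its left end $h$. The first gap then belongs to no item, and the last anchored job pays for no gap. These two boundary effects are handled by an initial job of large deviation, a final job forced into the solution by a large weight, and matching offsets in $M$ and $A$.

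In (3) the gap is determined by its right end $i$. Every anchored item has exactly one gap before it, so neither effect arises. The sizes, values, capacity and threshold of the Knapsack instance are copied unchanged.

The supporting results also disappear. The table uses the numbering of Bendotti et al. (2023) in its middle column.

| Step | Original proof | This note |
|---|---|---|
| Meaning of anchoring | Schedule extension lemma (Lemma 1) and transitive-closure model (Theorem 1) | The definition |
| Membership in NP | That model and Minoux's dynamic program | Lemma 1 |
| Hardness | That model, subadditivity on paths (Lemma 4), and three claims about the instance | Lemma 2 |
| Relaxed budgets | Invariance under convex hulls (Proposition 2) | The same two facts (a) and (b) |

## 4 Conclusion

The NP-completeness of AnchRobPSP under budgeted uncertainty follows from two short, independent arguments, each of which constructs the repairs explicitly. As in the original proof, hardness is established in the weak sense and uses non-unit anchoring weights. The question raised by Bendotti et al. (2023) about unit weights on general precedence graphs is not addressed here.
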